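# Balanced Path Simulator for Quantum Optimization beyond the Monte Carlo Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling Pauli paths yields unbiased gradients of parameterized quantum circuits, but at the Monte Carlo rate: with $L$ Pauli rotations and branching complexity $\kappa$, error $\epsilon$ takes $\mathrm{poly}(L)\,\kappa/\epsilon^2$ samples. We introduce the balanced path simulator (BPS), which lowers the exponents of both $\kappa$ and $1/\epsilon$ in the worst case. Consider a Pauli observable and any $n$-qubit input whose Pauli expectations can be queried exactly. BPS gives unbiased estimates of the objective and the full gradient, with root-mean-square error $\epsilon$, in expected time $\mathrm{poly}(n,L)\,\kappa^{0.9}\epsilon^{-4/3}$. For pure stabilizer inputs the time is $\mathrm{poly}(n,L)\,\kappa^{0.515}\epsilon^{-2/3}$. As all angles approach Clifford values, the exponents of $\kappa$ tend to $2/3$ and $1/3$. BPS combines two oppositely propagating populations of $N$ paths so that the variance decays as $N^{-3}$. We also prove that, if computation time is unrestricted, the optimal number of queries to the input is $\sqrt\kappa/\epsilon$ up to factors polynomial in $n$ and $L$.

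## 1 Introduction

Classical simulators decide which quantum optimization tasks need a quantum computer, and they supply starting points for those that do. Pauli-based simulators serve this purpose for circuits with limited magic, however entangled those circuits are [1, 2, 3]. Zhang et al. [4] recently showed that truncating Pauli paths can keep the objective accurate while corrupting its gradient. Their stochastic Pauli-path simulator (SPPS) removes this bias by sampling. It reaches gradient error $\epsilon$ with $\tilde O((1+2a)^L\kappa L/(a\epsilon^2))$ paths, where $a>0$ is a smoothing parameter and $\kappa=\prod_j(1+|\sin2\theta_j|)$.

The remaining obstacle is precision. Gradients shrink as an optimization proceeds, so they must be resolved ever more finely, and each further digit multiplies the sample budget by one hundred.

Existing remedies do not change this rate in the worst case. Keeping all paths up to order $k$ costs $L^{O(k)}$, and $k$ grows with the precision [3]. Merging and resampling Pauli strings accelerates convergence when the coefficients are peaked, but the usual rate returns when they flatten [5]. For stabilizer inputs, decompositions into Clifford circuits replace $\kappa$ by the smaller extent $\xi$, with precision cost $\epsilon^{-2}$ or worse [6, 7, 8]. Adaptive stopping reaches $\xi/\epsilon$ on low-variance instances and retains $\xi^2/\epsilon^2$ in general [9].

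We therefore ask whether an unbiased simulator can beat $\epsilon^{-2}$ on every circuit while staying polynomial in $n$, $L$ and $\kappa$. We show that it can. BPS propagates one population of paths forward and an independent one backward. It rounds each population with error feedback, and it uses each to cancel the first-order error of the other. We know of no earlier worst-case bound $\mathrm{poly}(n,L,\kappa)\,\epsilon^{-c}$ with $c<2$ for this problem.

**Related works.** The ingredients have precedents. Our rounding rule is a form of stochastic path-following quantization [10, 11], which is close to the self-balancing walk [12] and to kernel thinning [13]. Signed walker populations are standard in quantum Monte Carlo [14]. Cancelling first-order errors with an approximate backward solution is the idea of doubly robust estimation [15]. Bidirectional methods already improve on Monte Carlo precision for PageRank and diagonally dominant systems [16, 17], and they are the closest analogue of Theorem 1(b). Bidirectional sampling has also been applied to circuits [18]. The Clifford split in Eq. (1) is from [6], and the upper bound of Theorem 2 uses online learning of quantum states [19, 20]. Our contribution is the combined estimator, its dimension-free $N^{-3}$ variance for non-orthogonal paths, and the resulting simulation bounds.

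## 2 Method

Let $R_P(\theta)=e^{-i\theta P/2}$ for a signed $n$-qubit Pauli string $P$, and set
$$U(\theta)=R_{P_L}(\theta_L)\cdots R_{P_1}(\theta_1),\qquad f(\theta)=\mathrm{Tr}[OU(\theta)\rho U(\theta)^\dagger],$$
where $O$ is a Pauli string. Interleaved Clifford gates can be moved into $O$ in polynomial time, and sums of Pauli strings are treated term by term. As in SPPS, the input is accessed through the numbers $\mathrm{Tr}[Q\rho]$ for Pauli strings $Q$. We call this the *Pauli oracle*. Oracle calls, exact real arithmetic, rounding and biased coin flips have unit cost.

Let $\phi_j\in[0,\pi/4]$ be the distance from $\theta_j$ to the nearest multiple of $\pi/2$, and define
$$\kappa=\prod_j(1+\sin2\phi_j),\qquad \xi=\prod_j\Big(\cos\tfrac{\phi_j}2+(\sqrt2-1)\sin\tfrac{\phi_j}2\Big)^2 .$$
This $\kappa$ is the branching complexity of [4], and $\xi$ is the gatewise stabilizer extent [6]. In our bounds, $\tilde O$ hides powers of $1+\log\kappa$.

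**Theorem 1 (Unbiased gradients beyond the Monte Carlo rate).** *For every $\theta$ and $\epsilon\in(0,1]$, BPS returns $\hat f$ and $\hat g$ with*
$$\mathbb E\hat f=f(\theta),\quad \mathbb E\hat g=\nabla f(\theta),\quad \mathbb E(\hat f-f)^2\le\epsilon^2,\quad \mathbb E\|\hat g-\nabla f\|_2^2\le\epsilon^2 .$$
*Depending on the input and the variant used, its expected running time is:*

*(a) $\tilde O(nL^{10/3}\kappa^{0.9}\epsilon^{-4/3})$, for any state $\rho$ given by a Pauli oracle;*

*(b) $\tilde O(nL^{8/3}\kappa^{0.515}\epsilon^{-2/3})$, for $\rho=|0^n\rangle\langle0^n|$;*

*(c) $\mathrm{poly}(n,L)\,\xi^{4/3}\epsilon^{-4/3}$, for $\rho=|0^n\rangle\langle0^n|$, where $\xi^{4/3}\le\kappa^{0.305}$.*

*If all $\phi_j\le\phi\le1/4$, the exponents $0.9$ and $0.515$ can be replaced by $2/(3-3\phi)$ and $1/(3-3\phi)$. Error at most $\epsilon$ with probability $1-p_{\rm fail}$ is achieved, by a median that need not be unbiased, at an extra factor $O(\log(2L/p_{\rm fail}))$.*

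Part (a) has the same scope as the guarantee for SPPS. Parts (b) and (c) extend to any pure stabilizer input after a polynomial-time change of basis. The algorithm has three steps.

**Step (i): Two-term splitting.** Move the Clifford part of each rotation into $O$ and absorb signs into $P_j$, so that $\theta_j=\phi_j$. With $c=\cos(\phi_j/2)$, $s=\sin(\phi_j/2)$ and $S_P=R_P(\pi/2)$,
$$R_P(\phi_j)=\underbrace{c\,I+s\,(-iP)}_{\text{Pauli split}}=\underbrace{(c-s)\,I+\sqrt2\,s\,S_P}_{\text{Clifford split}} .\tag{1}$$
Variant (a) uses the Clifford split when $\phi_j>\phi_*=\arctan(2/3)$ and the Pauli split otherwise. Variant (b) always uses the Pauli split, and variant (c) always uses the Clifford split. Let $w_j$ be the sum of the two coefficients, and let $W=\prod_jw_j^2$.

Regard operators as a real Hilbert space with $\langle X,Y\rangle=\mathrm{Re}\,\mathrm{Tr}[X^\dagger Y]$, on which unitaries act by left multiplication. Then $f=WF$, where
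$$F=\langle u',A_T\cdots A_1u\rangle,\qquad A_t=p_{t,0}G_{t,0}+p_{t,1}G_{t,1}.\tag{2}$$
Here $u=u'=\sqrt\rho$ and $T=2L+1$. The factors are $A_j=R_{P_j}(\phi_j)/w_j$ and $A_{2L+2-j}=A_j^\top$ for $j\le L$, together with $A_{L+1}=O$, which has weights $(1,0)$.

The remaining steps apply to any sum of the form (2) with unit vectors $u,u'$, orthogonal maps $G_{t,b}$ and probability vectors $(p_{t,0},p_{t,1})$. Put
$$p_t=\min_bp_{t,b},\qquad \Lambda=1+\sum_tp_t,\qquad \delta_t=p_t/\Lambda .$$

**Step (ii): Balanced resampling.** A population is a list of unit vectors, called particles. It represents their sum divided by a fixed integer $N$. To apply $A_t$ to $m$ particles, replace each particle $v$ by two children $G_{t,b}v$ with target weights $p_{t,b}$. Denote the children by $v_1,\dots,v_{2m}$ and their target weights by $a_1,\dots,a_{2m}$. Starting from $\Delta_0=0$, compute in order
$$z_i=a_i-\eta\langle v_i,\Delta_{i-1}\rangle,\qquad k_i=\mathrm{round}(z_i),\qquad \Delta_i=\Delta_{i-1}+(k_i-a_i)v_i .\tag{3}$$
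The rounding is random, to one of the two adjacent integers, with mean $z_i$. The new list contains $|k_i|$ copies of $\mathrm{sgn}(k_i)v_i$. The step is *balanced* if $\eta=p_t/(2\Lambda^2)$ and *plain* if $\eta=0$.

**Step (iii): Two-sided correction.** Fix a cut $h$; for circuits, $h=L$. The forward pass starts from $N$ copies of $u$, applies $A_1,\dots,A_T$, and balances the steps $t\le h$. An independent backward pass starts from $N$ copies of $u'$, applies $A_T^\top,\dots,A_1^\top$, and balances the steps $t>h$. All other steps are plain. The represented vectors satisfy
$$x_0=u,\quad x_t=A_tx_{t-1}+r_t,\qquad y_T=u',\quad y_{t-1}=A_t^\top y_t+\tilde r_t ,$$
where each residual is $\Delta_{2m}/N$ for the corresponding step. The output is $\hat f=W\hat F$ with
$$\hat F=\langle u',x_T\rangle-\sum_{t=1}^T\langle y_t,r_t\rangle .\tag{4}$$
For the gradient, BPS applies this estimator independently to both terms of the parameter-shift rule $\partial_jf=\frac12[f(\theta+\frac\pi2e_j)-f(\theta-\frac\pi2e_j)]$. These shifts leave every $\phi_j$ unchanged.

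The error of (4) consists only of products of a forward and a backward residual. Each residual has squared norm of order $1/N$, and a balanced one has variance of order $1/N^2$ in every fixed direction. Every product contains a balanced residual, so its variance is of order $N^{-3}$. The work is of order $N^2$ in general, and of order $N$ when the particles are basis states. Appendices A–C make this precise.

The same estimator speeds up training and amplitude estimation, as proved in Appendix D.

**Corollary 1 (Convergence).** *Let $\epsilon\in(0,1]$. Gradient descent with step size $1/L$, driven by BPS at error $\epsilon/\sqrt2$, satisfies $\frac1K\sum_{k<K}\mathbb E\|\nabla f(\theta^{(k)})\|_2^2\le\epsilon^2$ after $K=\lceil8L/\epsilon^2\rceil$ steps. If $\kappa\le\kappa_*$ at all iterates, the total expected time is $\tilde O(nL^{13/3}\kappa_*^{0.9}\epsilon^{-10/3})$ in setting (a) and $\tilde O(nL^{11/3}\kappa_*^{0.515}\epsilon^{-8/3})$ in setting (b).*

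In this normalization, the corresponding bound in [4, Corollary 2] scales as $\kappa_*\epsilon^{-4}$.

**Corollary 2 (Amplitudes).** *Let $V$ be a Clifford+T circuit with $t$ T gates and $|V|$ gates in total. For any bit string $x$ and $\epsilon\in(0,1]$, the amplitude $\langle x|V|0^n\rangle$ has an unbiased estimator with root-mean-square error $\epsilon$ and expected time $\mathrm{poly}(n,|V|)\,2^{0.153t}\epsilon^{-4/3}$.*

Finally, we determine how far the number of samples alone can be reduced. The proof is in Appendix E.

**Theorem 2 (Optimal number of queries).** *With running time allowed to be exponential in $n$, the unbiasedness and mean-square guarantees of Theorem 1 can be met using $O(L\sqrt{n\kappa}/\epsilon)$ Pauli-oracle queries. Conversely, for every $1\le k\le L/2$ there are a circuit with $n=L$ and an error $\epsilon$ such that estimating $f$ or $\nabla f$ to within $\epsilon$, with probability $2/3$ for every $\rho$, requires*
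$$\frac13\binom Lk\ \ge\ \frac{\sqrt\kappa}{9(L+1)\epsilon}$$
*expected queries. These instances exclude query bounds $\mathrm{poly}(n,L,\kappa)\,\epsilon^{-c}$ with $c<1$, and $\mathrm{poly}(n,L)\,\kappa^c/\epsilon$ with $c<1/2$.*

## 3 Comparison of costs

We report no numerical experiments. The table compares proven worst-case running times, omitting factors polynomial in $n$ and $L$.

| Task and input | Earlier bound | BPS |
|---|---|---|
| Value and gradient, Pauli oracle | $\kappa\,\epsilon^{-2}$ [4] | $\kappa^{0.9}\epsilon^{-4/3}$ |
| Value and gradient, stabilizer input | $\xi^2\epsilon^{-2}$ [7, 9]; $\xi\,\epsilon^{-c}$ with $c\ge2$ [6, 8] | $\min\{\kappa^{0.515}\epsilon^{-2/3},\ \xi^{4/3}\epsilon^{-4/3}\}$ |
| One Clifford+T amplitude | $2^{0.229t}\epsilon^{-2}$ [21] | $2^{0.153t}\epsilon^{-4/3}$ |

In the first and third rows, both exponents decrease. In the second row the gain is in precision: at constant $\epsilon$, the methods linear in $\xi$ remain faster.

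BPS also has costs that SPPS avoids. With $a\approx1/L$, SPPS takes time $\tilde O(nL^3\kappa/\epsilon^2)$, so Theorem 1(a) carries an extra factor $L^{1/3}$. BPS must store its populations, and our constants are not optimized. For general inputs, the best precision exponent attainable in time lies between $1$ and $4/3$, and we do not determine it.

## Appendix A: Error of the estimator

**Lemma 1 (One step).** *Fix the $m$ input particles of step $t$, and write $p=p_t$ and $\delta=\delta_t$. For both plain and balanced steps:*

1. *$\mathbb E\Delta_i=0$ and $\mathbb E\|\Delta_{2m}\|^2\le4pm$;*
2. *$\mathbb E|k_i|\le a_i+\delta$;*
3. *$\mathbb E|k_ik_l|\le a_ia_l+3\delta+2p\,\mathbf 1[i=l]$.*

*For a balanced step, moreover, $\mathbb E[\Delta_i\Delta_i^\top]\preceq4\Lambda^2I$.*

*Proof.* Let $\zeta_i=k_i-z_i$. Then (3) gives
$$\Delta_i=(I-\eta v_iv_i^\top)\Delta_{i-1}+\zeta_iv_i .$$
Given the past, $\zeta_i$ has mean zero and variance at most $\min\{1/4,\mathrm{dist}(z_i,\mathbb Z)\}$. Since $a_i\in\{p,1-p\}$, we have $\mathrm{dist}(z_i,\mathbb Z)\le p+|z_i-a_i|$. By induction $\mathbb E\Delta_i=0$, and hence $\mathbb Ez_i=a_i$. The matrices $\Sigma_i=\mathbb E[\Delta_i\Delta_i^\top]$ obey
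$$\Sigma_i=(I-\eta v_iv_i^\top)\Sigma_{i-1}(I-\eta v_iv_i^\top)+\mathbb E[\zeta_i^2]\,v_iv_i^\top .\tag{5}$$

We claim that
$$\mathbb E(z_i-a_i)^2\le\delta^2,\qquad \mathbb E\zeta_i^2\le p+\delta\le2p .\tag{6}$$
The second bound follows from the first. The first is trivial for a plain step. For a balanced step, suppose $\Sigma_{i-1}\preceq4\Lambda^2I$. Then $\mathbb E(z_i-a_i)^2\le4\Lambda^2\eta^2=\delta^2$, and (5) gives
$$\Sigma_i\preceq4\Lambda^2I-\big[4\Lambda^2(2\eta-\eta^2)-2p\big]v_iv_i^\top\preceq4\Lambda^2I ,$$
because $\eta\le1$ and $4\Lambda^2\eta=2p$. Induction proves (6) and the covariance bound.

Since $I-\eta v_iv_i^\top$ is a contraction, (5) gives $\mathrm{Tr}\,\Sigma_i\le\mathrm{Tr}\,\Sigma_{i-1}+2p$. This proves item 1.

The absolute value is affine between adjacent integers, so $\mathbb E[\,|k_i|\mid\text{past}]=|z_i|$. With (6), this proves item 2.

Next, $\mathbb Ek_i^2\le a_i^2+\delta^2+\min\{1/4,2p\}$. As $\delta\le1/2$, this gives item 3 for $i=l$, and also $\mathbb Ek_i^2\le3/2$. For $i<l$, the Cauchy–Schwarz inequality gives
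$$\mathbb E|k_ik_l|=\mathbb E|k_i||z_l|\le a_l(a_i+\delta)+\delta\sqrt{3/2}\le a_ia_l+3\delta .\qquad\square$$

By item 2 and $\sum_t\delta_t<1$, every population has expected size at most
$$N\prod_t(1+2\delta_t)\le e^2N .\tag{7}$$

**Lemma 2 (Cubic decay of the variance).** *For every sum of the form (2) and every cut $h$,*
$$\mathbb E\hat F=F,\qquad \mathbb E(\hat F-F)^2\le119\,T\Lambda^3/N^3 .$$

*Proof.* Let $y_t^*=A_{t+1}^\top\cdots A_T^\top u'$. Unrolling the two recursions gives
$$\langle u',x_T\rangle=F+\sum_t\langle y_t^*,r_t\rangle,\qquad y_t-y_t^*=\sum_{t'>t}A_{t+1}^\top\cdots A_{t'-1}^\top\tilde r_{t'} .$$
Substituting into (4),
$$\hat F-F=-\sum_{t<t'}\langle\tilde r_{t'},M_{t,t'}r_t\rangle,\qquad M_{t,t'}=A_{t'-1}\cdots A_{t+1},\tag{8}$$
where $\|M_{t,t'}\|\le1$.

By Lemma 1, the residuals of each pass are martingale differences, and the two passes are independent. Each term of (8) therefore has mean zero. Distinct terms are uncorrelated: if their forward indices differ, condition on the backward pass, and otherwise condition on the forward pass.

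Lemma 1 and (7) bound both $\mathbb E\|r_t\|^2$ and $\mathbb E\|\tilde r_t\|^2$ by $4e^2p_t/N$. If $t\le h$, then $r_t$ comes from a balanced step. Conditioning on the backward pass gives
$$\mathbb E\langle\tilde r_{t'},M_{t,t'}r_t\rangle^2\le\frac{4\Lambda^2}{N^2}\,\mathbb E\|\tilde r_{t'}\|^2\le\frac{16e^2\Lambda^2p_{t'}}{N^3}.$$
If $t>h$, then $t'>h$, so $\tilde r_{t'}$ comes from a balanced step. The same bound then holds with $p_t$ in place of $p_{t'}$. Finally, $\sum_{t<t'}(p_t+p_{t'})\le T\Lambda$ and $16e^2<119$. $\square$

Thus $W\hat F$ has mean-square error at most $\epsilon_0^2\le1$ when
$$N=\big\lceil(119\,T\Lambda^3W^2/\epsilon_0^2)^{1/3}\big\rceil .\tag{9}$$
This choice also ensures $N\ge\Lambda$.

## Appendix B: Gatewise inequalities

Let $\mu=\prod_j(1+\sin\phi_j)$. Then $W=\mu$ in variant (b) and $W=\xi$ in variant (c). In variant (a), let $\mathcal J$ be the set of Clifford-split gates. Put $\beta_j=1+2p_{j,0}p_{j,1}$ for $j\in\mathcal J$ and $\beta_j=1$ otherwise, and let $B=\prod_j\beta_j$.

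**Lemma 3.** *We have $\mu\le\kappa^{0.772}$ and $\xi\le\kappa^{0.2285}$. In variant (a), $BW^{4/3}\le\kappa^{0.9}$. If all $\phi_j\le\phi\le1/4$, then $\mathcal J$ is empty and $\mu\le\kappa^{1/(2-2\phi)}$. Both $\Lambda$ and $|\mathcal J|$ are $O(1+\log\kappa)$.*

*Proof.* It suffices to argue gate by gate. Let $\ell(x)=\ln(1+\sin x)$, so that $\ell''(x)=-1/(1+\sin x)$.

*Pauli split.* For $\alpha\ge1/2$, the function $\alpha\ell(2x)-\ell(x)$ vanishes at $0$. It is concave on $[0,\pi/4]$, since its second derivative is at most $1-2\alpha$. Hence $\ell(x)\le\alpha\ell(2x)$ holds on $[0,x_0]$ whenever it holds at $x_0$. The two endpoint checks are
$$\frac{\ln(1+1/\sqrt2)}{\ln2}<0.772\quad(x_0=\pi/4),\qquad \frac{\ln(1+2/\sqrt{13})}{\ln(25/13)}<0.675\quad(x_0=\phi_*).$$
The first bounds $\mu$. The second gives $w_j^{8/3}\le(1+\sin2\phi_j)^{0.9}$ for $j\notin\mathcal J$.

*Clifford split.* Put $\nu=\cos(\pi/4-\phi_j)$. Direct expansion gives
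$$1+\sin2\phi_j=2\nu^2,\qquad w_j^2=(2-\sqrt2)(1+\nu),\qquad 2p_{j,0}p_{j,1}w_j^2=2\nu-\sqrt2 .$$
As functions of $\ln\nu$, the quantity $\ln w_j^2$ is convex and $\ln(2\nu^2)$ is affine. Both vanish at $\nu=1/\sqrt2$, and their ratio at $\nu=1$ is $\log_2(4-2\sqrt2)<0.2285$. This bounds $\xi$.

For $j\in\mathcal J$ we have $5/\sqrt{26}\le\nu\le1$, and
$$\gamma:=\beta_jw_j^{8/3}=\big[(2-\sqrt2)(1+\nu)\big]^{1/3}\big[(4-\sqrt2)\nu+2-2\sqrt2\big].$$
On this interval $d\ln\gamma/d\ln\nu\le1/6+1.49<1.8$, so $\gamma/(2\nu^2)^{0.9}$ is decreasing. At the left endpoint, $\ln\gamma<0.585<0.9\ln(25/13)$. Hence $\gamma\le(1+\sin2\phi_j)^{0.9}$.

*Remaining claims.* We have $\ell(x)\le x$, and $\ell''\ge-1$ gives $\ell(2x)\ge2x(1-x)$. These imply the small-angle bound and $\sum_j\phi_j=O(\log\kappa)$. Both splits have $p_j\le\phi_j$, and $|\mathcal J|\le\sum_j\phi_j/\phi_*$. $\square$

## Appendix C: Proof of Theorem 1

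We first bound the cost of one value estimate with $N$ particles.

**Cost of one inner product in variant (a).** For a Pauli string $Q$, we have $S_PQ=QS_P^{\pm1}$. Each particle can therefore be stored as $V\sqrt\rho$, where $V$ is a Pauli string with a phase, followed by at most $2|\mathcal J|$ factors $S_{P_j}^{\pm1}$. Creating a child costs $O(n+|\mathcal J|)$.

Call the sequence of branch labels $b$ taken by a particle its *history*. BPS needs two kinds of inner product:

- *Internal* products pair two children in a balanced step, in order to evaluate (3). They occur only in the first $L$ steps of either pass, since the middle step has $\eta=0$.
- *Cross* products pair a child in forward step $t$ with a particle of $y_t$, in order to evaluate (4).

In both cases, moving the Pauli strings to the left puts the inner product in the form
$$\mathrm{Re}\,\mathrm{Tr}[Q\,C_1'\cdots C_L'\,C_L\cdots C_1\,\rho],\qquad C_j,C_j'\in\{I,S_{P_j}^{\pm1}\},$$
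with $C_j=C_j'=I$ for $j\notin\mathcal J$.

Expand this product from the middle outward, using the maps $M\mapsto C_j'MC_j$. If both or neither of $C_j,C_j'$ is the identity, a Pauli string maps to one Pauli string up to phase, because $S_P^2=-iP$. Otherwise it maps to a combination of two.

Let $d$ count the gates of the latter kind, and call $2^d$ the *price* of the inner product. It can be evaluated with $2^d$ oracle calls in time $O(n(1+|\mathcal J|)2^d)$. For an internal product, $d$ counts the $j\in\mathcal J$ at which the two histories differ. For a cross product, it counts the $j\in\mathcal J$ with $b_j\ne b_{2L+2-j}$ in the concatenated history.

Set $q_j=2$ for $j\in\mathcal J$ and $q_j=1$ otherwise. Then
$$\sum_{b,b'}p_{j,b}\,p_{j,b'}\,q_j^{\mathbf 1[b\ne b']}=\beta_j .$$

**Total price of internal products.** Let $\Phi_t$ be the total price of all ordered pairs of particles after $t\le L$ forward steps, including each particle paired with itself. Let $m_t$ be the population size. Then $\Phi_0=N^2$.

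Apply item 3 of Lemma 1 to the four pairs of children of each ordered pair of parents. Since $\sum_{b,b'}q_t^{\mathbf 1[b\ne b']}\le6$,
$$\mathbb E[\Phi_t\mid\text{past}]\le(\beta_t+18\delta_t)\Phi_{t-1}+4p_tm_{t-1}.$$
With (7) and $N\ge\Lambda$, this gives
$$\mathbb E\Phi_t\le e^{18}B(N^2+4e^2\Lambda N)=O(BN^2).$$
The internal products of step $t$ have total price at most $6\Phi_{t-1}$. The backward pass is symmetric.

**Total price of cross products.** By item 2 of Lemma 1, the expected number of particles with a given history is at most $N\prod_s(p_{s,b_s}+\delta_s)$. The product runs over the steps taken. The passes are independent, so the expected total price at step $t$ is at most
$$N^2\sum_{b\in\{0,1\}^T}2^{d(b)}\prod_{s\ne t}(p_{s,b_s}+\delta_s).$$
This sum factors over the pairs of steps $\{j,2L+2-j\}$ and the middle step. A pair not containing $t$ contributes at most $\beta_j+12\delta_j$. A pair containing $t$ contributes at most $8$, and the middle step at most $2$. The total is again $O(BN^2)$.

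One value estimate in variant (a) therefore takes expected time $\tilde O(nLBN^2)$. Setting all prices to $1$ in the same argument shows that, for any sum (2) and $N\ge\Lambda$, BPS evaluates $O(TN^2)$ inner products in expectation.

**Variant (b).** Every particle is a computational basis state multiplied by a power of $i$. Store $\Delta_i$ and $y_t$ as sparse vectors in binary tries. An inner product with one particle, or an update by one particle, then costs $O(n)$. By (7), one value estimate takes expected time $O(nLN)$.

**Variant (c).** Every particle is a stabilizer state with a known phase. Such states can be updated under Clifford gates, and their inner products computed including the phase, in time $\mathrm{poly}(n)$ ([6]; see also [9, Appendix A]). One value estimate takes expected time $\mathrm{poly}(n)\,LN^2$.

**The gradient.** Estimate $f$ and its $2L$ shifted values independently, with $\epsilon_0=\epsilon/\sqrt L$. By Lemma 2, all estimates are unbiased and $\mathbb E\|\hat g-\nabla f\|_2^2\le L\epsilon_0^2/2\le\epsilon^2$.

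Step (i) costs $O(nL^2)$ for the original circuit. It costs a further $O(nL)$ for each shift, since a shift inserts one Clifford rotation. By (9), $N=\tilde O(L^{2/3}(W/\epsilon)^{2/3})$. The three total times are
$$\tilde O\big(nL^{10/3}BW^{4/3}\epsilon^{-4/3}\big),\qquad \tilde O\big(nL^{8/3}\mu^{2/3}\epsilon^{-2/3}\big),\qquad \mathrm{poly}(n,L)\,\xi^{4/3}\epsilon^{-4/3}.$$
Lemma 3 gives the stated exponents.

For the high-probability statement, run each value estimator at error $\epsilon_0/4$, and abort it after ten times the bound on its expected cost. By the Markov and Chebyshev inequalities, a run finishes within $\epsilon_0$ of the truth with probability at least $1-1/10-1/16>3/4$. Take the median of $O(\log(2L/p_{\rm fail}))$ runs for each of the $2L+1$ values, and apply a union bound. $\square$

## Appendix D: Proofs of the corollaries

*Proof of Corollary 1.* We have $|f|\le1$. Applying the parameter-shift rule twice bounds every second partial derivative by $1$, so $\nabla f$ is $L$-Lipschitz. For an unbiased $\hat g$ with mean-square error at most $\epsilon^2/2$,
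$$\mathbb Ef(\theta-\hat g/L)\le f(\theta)-\frac{\|\nabla f(\theta)\|_2^2}{2L}+\frac{\epsilon^2}{4L}.$$
Summing over $K$ steps bounds the average expected squared gradient norm by $4L/K+\epsilon^2/2\le\epsilon^2$. The time bounds are $K$ times those of Theorem 1. $\square$

*Proof of Corollary 2.* Write $V=e^{it\pi/8}C\,R_{P_t}(\pi/4)\cdots R_{P_1}(\pi/4)$ with $C$ a Clifford circuit, and use the Clifford split. The real and imaginary parts of the amplitude are $\sqrt\xi$ times sums of the form (2). In these sums $T=t$, and $u,u'$ are stabilizer states with known phases.

Apply (9) with $W=\sqrt\xi$ and $\epsilon_0=\epsilon/\sqrt2$. The resulting $O(TN^2)$ inner products take time $\mathrm{poly}(n,|V|)\,\xi^{2/3}\epsilon^{-4/3}$. Here $\kappa=2^t$, so Lemma 3 gives $\xi^{2/3}\le2^{0.153t}$. $\square$

## Appendix E: Proof of Theorem 2

**Upper bound.** For the original circuit or a shifted one, let $H=U^\dagger OU$. Sample a Pauli path with branch probabilities proportional to $|\cos\theta_j|$ and $|\sin\theta_j|$ [1, 4]. This gives a signed Pauli string $Q$ and a weight $0\le\lambda\le\sqrt\kappa$ with $\mathbb E[\lambda Q]=H$.

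Maintain a density matrix $\sigma$, initially $I/2^n$. In each round, draw a fresh $(\lambda,Q)$ and use one query to find $\tau=\mathrm{Tr}[Q(\rho-\sigma)]$. Record $\mathrm{Tr}[H\sigma]+\lambda\tau$, and replace $\sigma$ by $\exp(\ln\sigma+\tau Q)/Z$, where $Z$ normalizes the trace. Given the past, the record has mean $\mathrm{Tr}[H\rho]$ and variance at most $\kappa\,\mathbb E[\tau^2\mid\text{past}]$.

The Golden–Thompson inequality and Hoeffding's lemma give
$$Z\le\mathrm{Tr}[\sigma e^{\tau Q}]\le\exp\big(\tau\,\mathrm{Tr}[Q\sigma]+\tau^2/2\big).$$
The relative entropy $D(\rho\|\sigma)$ thus changes by $\ln Z-\tau\,\mathrm{Tr}[Q\rho]\le-\tau^2/2$. It is nonnegative and starts at no more than $n\ln2$. Hence $\sum\tau^2\le2n\ln2$ over the entire run.

Use $M$ rounds for each of the $2L+1$ circuits, sharing one $\sigma$, and average the records for each circuit. The errors of the records are martingale differences. The mean-square errors of all the averages therefore sum to at most $2n\kappa\ln2/M^2$. Taking $M=\lceil\sqrt{2n\kappa}/\epsilon\rceil$ proves the claim.

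**Lower bound.** Let $\tan\phi=k/(L-k)$, $U=R_Z(\phi)^{\otimes L}$ and $O=X^{\otimes L}$. Then $U^\dagger OU=(\cos\phi\,X-\sin\phi\,Y)^{\otimes L}$. Each of the $\binom Lk$ strings $Q\in\{X,Y\}^{\otimes L}$ with exactly $k$ factors $Y$ has a coefficient of magnitude $\alpha=\cos^{L-k}\phi\,\sin^k\phi$. Set $\epsilon=\alpha/3$.

On the input $I/2^n$, both $f$ and $\nabla f$ vanish. On $(I+Q)/2^n$, we have $|f|=\alpha$ and $\|\nabla f\|_2\ge\alpha\cot\phi\ge\alpha$. The two oracles differ only at $\pm Q$. A correct algorithm run on $I/2^n$ must therefore query each such $Q$ with probability at least $1/3$. It makes at least $\frac13\binom Lk$ queries in expectation.

Since $\sqrt\kappa=(\cos\phi+\sin\phi)^L$,
$$\binom Lk\frac{\alpha}{\sqrt\kappa}=\binom Lk\Big(\frac kL\Big)^k\Big(1-\frac kL\Big)^{L-k}\ge\frac1{L+1},$$
because $k$ is the mode of this binomial distribution. This gives the displayed bound.

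For fixed $k$ and growing $L$, we have $\kappa\le e^{4k}$ and $1/\epsilon=\Theta(L^k)$, while $\Omega(L^k)$ queries are needed. Taking $k$ large excludes the first family of bounds. Taking $k=L/2$ gives $\kappa=2^L$ and excludes the second. $\square$
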